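# The number of linear solves needed by deterministic methods for ℓ₁ minimization and its application to compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting methods for compressive sensing either solve linear systems involving the sensing matrix or avoid them by linearization. We determine, up to logarithmic factors, how many such systems a deterministic method needs. Consider basis pursuit with an $m\times n$ matrix, $m\le n/2$, or basis pursuit denoising with orthonormal rows. For relative objective error $\varepsilon\le 1/8$, the optimal worst-case number of matrix-vector products and weighted linear solves, each with one right-hand side, is
$$\min\{m,\ \sqrt n,\ (n/\varepsilon)^{1/3}\}$$
up to a power of $\log(n/\varepsilon)$. The upper bound comes from a new algorithm, which improves the known bound $n^{1/3}\varepsilon^{-2/3}$. The lower bound allows arbitrary positive definite weights and unlimited auxiliary computation. In particular, the $\sqrt n$ bound of interior-point methods is optimal in this model, up to a logarithm. We also prove that deterministic inverse-free methods need $\Omega(\min\{m,(n/\varepsilon^2)^{1/3}\})$ products.

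*Keywords:* Proximal splitting method, interior-point method, oracle complexity, compressive sensing.

*2010 MSC:* 90C25, 90C51, 90C60.

## 1. Introduction

We consider the decoding model of compressive sensing
$$f^*=\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\|x\|_1+\frac1{2\rho}\|Ax-y\|^2, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $\rho\ge0$. For $\rho=0$, the last term stands for the constraint $Ax=y$, and (1.1) is basis pursuit. We always assume that $m\le n/2$, that $A$ has full row rank, and that $AA^\top=I$ if $\rho>0$. For $0<\varepsilon\le1/8$, a point $x$ is an *$\varepsilon$-solution* if $f(x)\le(1+\varepsilon)f^*$.

Applied to such models, the strictly contractive Peaceman-Rachford splitting method of He et al. [9] solves a linear system at each iteration. Sun, Sun and Zhou [16] removed this system by a proximal term, and tested the resulting method (PPRSM) on (1.1) with orthonormal rows. Their work raises two questions. How many linear systems does (1.1) require, if the proximal matrices are chosen as well as possible? How much is lost by solving none?

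To make these questions precise, we give a method $y,\rho,\varepsilon$ and let it access $A$ only through the *operations*
$$v\mapsto Av,\qquad b\mapsto A^\top b,\qquad (W,\sigma,b)\mapsto(AWA^\top+\sigma I)^{-1}b. \tag{1.2}$$
Here $\sigma\ge0$ and $W$ is any symmetric positive definite matrix. All arguments may be chosen adaptively, arithmetic is exact, and all other computation is free. A method is *inverse-free* if it uses only the first two operations.

Two kinds of upper bounds are known. Interior-point methods use $O(\sqrt n\log(n/\varepsilon))$ solves [15]. For fixed accuracy, Christiano et al. [4] obtained the exponent $1/3$ for network flows, and Chin et al. [3] extended it to regression. To our knowledge, the best accuracy dependence in this line of work is $n^{1/3}\varepsilon^{-2/3}$, up to logarithms; see Ene and Vladu [8] and Carmon et al. [2]. Randomized methods can replace $n$ by $m$ in bounds of both kinds [10, 12].

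Lower bounds are known for particular families of interior-point methods [1, 7, 17], for ball optimization oracles [2], and for matrix-vector products [6, 11]. They do not cover a method that may choose all its linear systems freely.

In this paper we prove that the deterministic complexity of (1.1) in the model (1.2) is
$$M(m,n,\varepsilon)=\min\{m,\ \sqrt n,\ (n/\varepsilon)^{1/3}\}, \tag{1.3}$$
up to a power of $\log(n/\varepsilon)$ in the upper bound. Thus the exponents $1/2$ and $1/3$ of $n$ are both optimal for deterministic methods, while the exponent $2/3$ of $1/\varepsilon$ can be halved. For deterministic inverse-free methods we prove the lower bound $\Omega(\min\{m,(n/\varepsilon^2)^{1/3}\})$. This last bound is an analogue for (1.1) of the bound of Kornowski and Shamir [11] for matrix games.

Our algorithm is a long-step path-following method whose subproblems are solved by the accelerated proximal method of [2]. The new point is a bound on the distance between successive minimizers. Our lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [14]. It maintains a primal point and a dual point that together violate weak duality, although each is consistent with all answers given. We also borrow the averaging of leverage scores over random subsets from [5], and the freezing of coordinates from discrepancy theory [13].

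Section 2 presents the algorithm and its convergence. Section 3 proves the lower bounds. Section 4 applies them to methods used in compressive sensing, and Section 5 concludes.

We close with some notation. The Euclidean norm is $\|\cdot\|$, the vector of ones is $e$, and $e_i$ is a coordinate vector. We write $x_+$ for the positive part of $x$ and $(x;z)$ for a stacked vector. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Algorithm and Global Convergence

We first give a primal-dual form of (1.1). Let $V=\operatorname{range}(A^\top)$, let $P$ be the orthogonal projector onto $V$, and put
$$c=A^\top(AA^\top)^{-1}y,\qquad D(g)=c^\top g-\frac\rho2\|g\|^2\quad(g\in V).$$
Call $g\in V$ *feasible* if $\|g\|_\infty\le1$. Under our assumptions, $\|Ax-y\|$ may be replaced by $\|Px-c\|$ in (1.1). Since $\|x\|_1\ge (Px)^\top g$ for feasible $g$, we have $D(g)\le f^*$. Let $g^*$ maximize $D$ over the feasible set, and write $D^*=D(g^*)$.

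If $\rho\ge\|c\|$, then $x=0$ is optimal. Otherwise we scale $y$ and $\rho$ so that $\|c\|=1$ and $\rho<1$. Then $f^*\ge D(c)\ge1/2$.

Set $N=2n$ and $s(g)=(e-g;e+g)\in\mathbb R^N$. For $w=(\mu;\nu)\in\mathbb R^N$, put $x(w)=\mu-\nu$. We call $(w,g)\in\mathbb R^N\times V$ a *pair* if $w>0$, $s(g)>0$ and
$$Px(w)=c-\rho g. \tag{2.1}$$

**Lemma 2.1.** *If (2.1) holds, then*
$$w^\top s(\tilde g)-w^\top s(g)\le D(g)-D(\tilde g)\qquad\text{for all }\tilde g\in V. \tag{2.2}$$
*If $(w,g)$ is a pair, then also*
$$f(x(w))\le D(g)+w^\top s(g). \tag{2.3}$$

*Proof.* The left side of (2.2) equals $(c-\rho g)^\top(g-\tilde g)$, so (2.2) follows from the concavity of $D$. For a pair,
$$f(x(w))\le e^\top w+\frac\rho2\|g\|^2=w^\top s(g)+(c-\rho g)^\top g+\frac\rho2\|g\|^2,$$
which is (2.3). □

The next lemma is the result of Carmon et al. on quasi-self-concordant functions.

**Lemma 2.2** ([2]). *Let $H\succ0$, and let $F$ be convex and three times differentiable on a Euclidean space, with*
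$$\nabla^2F\preceq LH,\qquad |\nabla^3F[a,a,h]|\le K\|h\|_H\,\nabla^2F[a,a]\quad\text{for all }a,h.$$
*Suppose that a minimizer lies within $H$-distance $r_0\ge1/K$ of a given point. Then a deterministic method minimizes $F$ to additive error $\eta$ with*
$$(Kr_0)^{2/3}\log^{O(1)}(2+Kr_0+Lr_0^2/\eta)$$
*gradient evaluations and linear solves. The matrix of each solve is a nonnegative combination of $H$ and a Hessian of $F$.*

Put $K=\log(16N)$, and define a convex function $\varphi$ by $\varphi'=-\chi$, where
$$\chi(u)=\frac{\sqrt{u^2+4}-u}{2}+\frac{8N}{1+\exp(K(u-1))}.$$
The function $\chi$ is positive and satisfies
$$\chi(u)\ge4N\ \ (u\le1),\qquad u\chi(u)\ge\tfrac12\ \ (u\ge1),\qquad u\chi(u)\le2\ \ (u\ge2). \tag{2.4}$$
Differentiating its two terms separately gives
$$\frac12\Big(1-\frac{u}{\sqrt{u^2+4}}\Big)\le\varphi''(u)\le1+2NK,\qquad|\varphi'''(u)|\le K\varphi''(u). \tag{2.5}$$
Below, $C_0$ is a sufficiently large absolute constant.

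**Algorithm 2.1.**

**Step 0.** Set $\theta=1/50$, $\Gamma=2N$, $g=0$ and $w=(c_+;(-c)_+)+e$.

**Step 1.** If $\Gamma\le\varepsilon D(g)$, stop and return $x(w)$.

**Step 2.** Set $\bar g=(1-\varepsilon)g$, $\ell=\theta s(\bar g)$ and $\beta=\theta\Gamma/N$. Starting from $\bar g$, use Lemma 2.2 to find $\hat g\in V$ within Euclidean distance $(\varepsilon/N)^{C_0}$ of the minimizer of
$$F(z)=-D(z)+\beta\sum_{j=1}^N\varphi\big(s_j(z)/\ell_j\big),\qquad z\in V. \tag{2.6}$$

**Step 3.** Set $\hat w_j=\beta\chi(s_j(\hat g)/\ell_j)/\ell_j$ and $r=c-\rho\hat g-Px(\hat w)$. Replace $w$ by $\hat w+(r_+;(-r)_+)$, $g$ by $\hat g$, and $\Gamma$ by $\Gamma/2$. Go to Step 1.

We shall show that the algorithm maintains the conditions
$$(w,g)\text{ is a pair},\qquad w^\top s(g)\le\Gamma,\qquad w_js_j(g)\ge\frac{\theta\Gamma}{2N}\quad(1\le j\le N). \tag{2.7}$$
They hold after Step 0. If they hold and $\Gamma\le\varepsilon/4$, then (2.3) gives $D(g)\ge1/4$, so the algorithm stops. Hence, under (2.7), Step 2 is executed only with
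$$\frac\varepsilon4<\Gamma\le2N,\qquad \theta\max\Big\{\varepsilon,\frac{s_j(g)}2\Big\}\le\ell_j\le2\theta. \tag{2.8}$$

For every $z$ and $i$, one of $s_i(z)$ and $s_{n+i}(z)$ is at most $1$. By (2.5) and (2.8), $F$ is therefore strongly convex with modulus $\Omega(\beta\varepsilon^2)$. In particular, it has a unique minimizer.

**Lemma 2.3.** *Suppose that (2.7) holds at Step 2. Let $g'$ minimize (2.6), and put $u_j=s_j(g')/\ell_j$ and $w_j'=\beta\chi(u_j)/\ell_j$. Then all $u_j>1$, $(w',g')$ is a pair, and*
$$w'^\top s(g')\le12\theta\Gamma,\qquad w_j's_j(g')\ge\frac\beta2,\qquad\sum_{j=1}^N\Big(u_j-\frac1\theta\Big)^2\le\frac{17N}{\theta^3\varepsilon}. \tag{2.9}$$

*Proof.* The optimality condition of (2.6) is exactly (2.1) for $(w',g')$. By concavity and the failure of the stopping test, $D(\bar g)\ge(1-\varepsilon)D(g)\ge D^*-2\Gamma$. Thus $\tilde g=4\theta\bar g+(1-4\theta)g^*$ satisfies
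$$s(\tilde g)\ge4\ell,\qquad D(\tilde g)\ge D^*-8\theta\Gamma.$$
Let $t=\max\{0,-\min_ju_j\}$. The point $(g'+\theta t\bar g)/(1+\theta t)$ is feasible, so concavity gives $D(g')\le D^*+2\theta t\Gamma$. Applying (2.2) to $(w',g')$ and dividing by $\beta$, we obtain
$$\sum_j\chi(u_j)(4-u_j)\le(8+2t)N.$$
By (2.4), each term with $u_j\ge2$ is at least $-2$. Hence
$$\sum_{u_j<2}\chi(u_j)(4-u_j)\le(10+2t)N. \tag{2.10}$$

All terms in (2.10) are positive. If $\min_ju_j\le1$, the corresponding term is at least $4N(3+t)$, a contradiction. Thus all $u_j>1$, $t=0$, and $(w',g')$ is a pair. Now (2.4) and (2.10) give $\sum_ju_j\chi(u_j)\le12N$ and $u_j\chi(u_j)\ge1/2$. These are the first two inequalities of (2.9).

For the third, apply (2.2) to the old pair and (2.3) to the new one:
$$w^\top s(g')\le\Gamma+D(g)-D(g')\le\Gamma+f^*-D(g')\le2\Gamma.$$
Together with (2.7) and (2.8), this yields
$$\sum_ju_j\le\frac2\theta\sum_j\frac{s_j(g')}{s_j(g)}\le\frac{4N}{\theta^2\Gamma}\,w^\top s(g')\le\frac{8N}{\theta^2}.$$
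Also $0<u_j\le2/(\theta\varepsilon)$. Therefore $\sum_ju_j^2\le16N/(\theta^3\varepsilon)$, and the claim follows. □

**Theorem 2.4.** *Algorithm 2.1 returns an $\varepsilon$-solution after $(n/\varepsilon)^{1/3}\log^{O(1)}(n/\varepsilon)$ operations. All its weight matrices $W$ are diagonal.*

*Proof.* We first check that Step 3 restores (2.7). Since $r\in V$, the new point satisfies (2.1) exactly. If $\hat g=g'$, then $r=0$, and (2.9) gives both inequalities of (2.7) for $\Gamma/2$ with a factor $2$ to spare. Moreover, $s_j(g')\ge\theta\varepsilon$.

By (2.5) and (2.8), the vectors computed in Step 3 are Lipschitz in $\hat g$. Their Lipschitz constants, their sizes near $g'$, and $1/\beta$ are bounded by fixed polynomials in $N/\varepsilon$. Hence an error of $(\varepsilon/N)^{C_0}$ preserves (2.7).

The algorithm thus stops after $O(\log(n/\varepsilon))$ rounds. By (2.3), its output satisfies $f(x(w))\le(1+\varepsilon)D(g)\le(1+\varepsilon)f^*$.

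It remains to bound the cost of Step 2. Let $H=\operatorname{diag}(\ell_i^{-2}+\ell_{n+i}^{-2})\succeq I$. By (2.5), Lemma 2.2 applies to $F$ on $V$ with $K=\log(16N)$ and $L=O(NK)$. The last inequality of (2.9) says that
$$\|g'-\bar g\|_H^2=O(n/\varepsilon).$$
By strong convexity, an objective error $\eta=(\varepsilon/N)^{O(1)}$ gives the required distance. In the variable $z=A^\top\lambda$, each gradient costs $O(1)$ operations, and each linear system has a matrix $AWA^\top$ with $W$ positive and diagonal. Lemma 2.2 now gives the stated bound. □

**Corollary 2.5.** *A deterministic method finds an $\varepsilon$-solution with $M(m,n,\varepsilon)\log^{O(1)}(n/\varepsilon)$ operations.*

*Proof.* Theorem 2.4 gives the third term of (1.3). The $m$ products $A^\top e_i$ reveal $A$ and give the first.

For the second, apply the classical short-step method [15, Section 2.4] to the self-concordant functions $-tD(g)-\sum_j\log s_j(g)$ on $V$. At $g=0$ and $t=1/9$, the Newton decrement is at most $1/9$. Multiplying $t$ by $1+1/(8\sqrt N)$ raises it to at most $1/4$, and one Newton step restores the bound $1/9$. We reach $t\ge4N/\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ steps.

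If the next Newton step leads from $g$ to $g^+$, put $w_j=(2s_j(g)-s_j(g^+))/(ts_j(g)^2)$. Then $(w,g^+)$ is a pair with $w^\top s(g^+)\le N/t\le\varepsilon/4$, and (2.3) applies. □

## 3. Lower Complexity Bounds

We answer $T$ operations without fixing $A$ in advance. The oracle stores two orthogonal subspaces $X,Z\subset\mathbb R^n$, initially zero. In the end, $X$ will lie in $\ker A$ and $Z$ in $\operatorname{range}(A^\top)$.

A *query* consists of a symmetric matrix $R\succ0$ and a vector $v$. A *reply* consists of vectors $x,z$ with
$$Rx+z=v,\qquad x\perp Z,\qquad z\perp X,\qquad x\perp z. \tag{3.1}$$
After a reply, $x$ is added to $X$ and $z$ to $Z$.

Fix $\kappa\ge1$ and a vector $\bar x$ with $\|\bar x\|_1=(1+4\varepsilon)\kappa$. We call $(p,g)$ a *witness* if
$$\bar x-p\perp Z,\quad g\perp X,\quad\|p\|_1=\kappa,\quad\|g\|_\infty\le1,\quad\bar x^\top g\ge(1+2\varepsilon)\kappa. \tag{3.2}$$

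Consider a game of $T+1$ queries in which the oracle starts with a witness. Before each query except the first, $Z$ may be enlarged by one vector orthogonal to $X$ and to the current $\bar x-p$. The oracle *survives* if it can always reply and hold a witness afterwards. At the time of each query,
$$\dim X\le T,\qquad\dim Z\le2T. \tag{3.3}$$
Throughout this section, $2T+2\le m$.

**Lemma 3.1.** *If the oracle survives, then for each $\rho\ge0$, no deterministic method finds an $\varepsilon$-solution with $T$ operations for all $y$ and all $A$ with $AA^\top=I$. For inverse-free methods, it suffices to survive queries with $R=I$.*

*Proof.* Scaling $y$ and $\rho$ together only scales the problem, so we may assume $\rho\le\varepsilon^2/(4n)$. The oracle keeps a linear isometry $U:Z\to\mathbb R^m$ and extends it whenever $Z$ grows.

Suppose that an operation has an argument $b\in\mathbb R^m$ outside $U(Z)$. The oracle first adds to $Z$ a unit vector orthogonal to $X$, $Z$ and $\bar x-p$. It maps this vector to the normalized component of $b$ orthogonal to $U(Z)$. We may therefore assume $b\in U(Z)$. The operations are answered as follows.

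- For $Av$, reply to $(I,v)$ and return $Uz$.
- For $A^\top b$, reply to $(I,0)$ and return $U^{-1}b$.
- For $(AWA^\top+\sigma I)^{-1}b$, put $R=(W+\sigma I)^{-1}$, reply to $(R,RU^{-1}b)$ and return $Uz$.

The input $y$ is produced by an initial operation $A\bar x$.

Let $V$ be any $m$-dimensional subspace with $Z\subset V\perp X$. Extend $U$ to an isometry from $V$ onto $\mathbb R^m$, and by zero on $V^\perp$. This gives a matrix $A$ with $AA^\top=I$ that agrees with all answers. For the third operation, agreement follows from $x+(W+\sigma I)z=U^{-1}b$ and $Ax=0$.

At the end, $\dim X\le T+1$ and $\dim Z\le2T+1$. Since $2T+2\le m\le n/2$, condition (3.2) lets us choose one such subspace orthogonal to $\bar x-p$, and another containing $g$. Let $A_1,A_2$ be the resulting matrices. The method returns the same point $\hat x$ for both.

Since $A_1p=y$, correctness for $A_1$ implies $\|\hat x\|_1\le(1+\varepsilon)\kappa$. It follows that
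$$\sqrt n\,\|A_2\hat x-y\|\ge g^\top(\bar x-\hat x)\ge\varepsilon\kappa.$$
Thus the objective value of $\hat x$ for $A_2$ is at least $2\kappa$, and is infinite if $\rho=0$. The optimal value for $A_2$ is at most $\|\bar x\|_1=(1+4\varepsilon)\kappa$. As $(1+\varepsilon)(1+4\varepsilon)<2$, the method fails for $A_2$. □

For a given query $(R,v)$, let $\Pi$ be the orthogonal projector onto $\mathcal W=(R^{1/2}X+R^{-1/2}Z)^\perp$, and put
$$\mathcal L=\Pi R^{1/2},\qquad\mathcal L'=\Pi R^{-1/2},\qquad\bar v=\mathcal L'v.$$
The spaces $R^{1/2}X$, $R^{-1/2}Z$ and $\mathcal W$ are mutually orthogonal. If $h\perp Z$, then $R^{1/2}h$ has no component in the second. If $g\perp X$, then $R^{-1/2}g$ has no component in the first. Consequently,
$$(\mathcal Lh)^\top\mathcal L'g=h^\top g\qquad(h\perp Z,\ g\perp X). \tag{3.4}$$
The right side does not depend on $R$, which is why arbitrary weights can be allowed.

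**Lemma 3.2.** *Let $h\perp Z$, $g\perp X$ and $\gamma=h^\top g>0$. Put $a=\mathcal Lh$ and $b=\mathcal L'g$. If*
$$\operatorname{dist}(a,\operatorname{span}\{\bar v,b\})\cdot\operatorname{dist}(b,\operatorname{span}\{\bar v,a\})\ge4\gamma, \tag{3.5}$$
*then there is a reply with $x\perp g$ and $z\perp h$.*

*Proof.* By (3.5), $a$ and $b$ are linearly independent. Hence there are $\xi,\zeta\in\mathcal W$ with
$$\xi+\zeta=\bar v,\qquad\xi\perp b,\qquad\zeta\perp a.$$
Choose them to maximize $\xi^\top\zeta$. The optimality condition gives scalars $t_1,t_2$ with
$$\xi-t_1a=\zeta-t_2b=\tfrac12(\bar v-t_1a-t_2b).$$
Taking the inner product of the first two expressions and using (3.4), we get
$$\xi^\top\zeta=\tfrac14\|\bar v-t_1a-t_2b\|^2-t_1t_2\gamma.$$
The norm is at least $|t_1|$ times the first distance in (3.5), and at least $|t_2|$ times the second. Hence $\xi^\top\zeta\ge0$.

Since $\dim\mathcal W\ge3$, we can move $\xi$ along a direction in $\mathcal W$ orthogonal to $a$ and $b$, keeping $\zeta=\bar v-\xi$. Along this line $\xi^\top\zeta\to-\infty$, so we may arrange $\xi^\top\zeta=0$.

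Let $v_X$ and $v_Z$ be the components of $R^{-1/2}v$ in $R^{1/2}X$ and $R^{-1/2}Z$. Then $x=R^{-1/2}(\xi+v_X)$ and $z=R^{1/2}(\zeta+v_Z)$ satisfy (3.1), $x\perp g$ and $z\perp h$. □

To achieve (3.5), the oracle makes large changes to a few coordinates of its witness. The next lemma repairs the linear constraints by small changes elsewhere.

**Lemma 3.3.** *Let $E\subset\mathbb R^{n_0}$ be a subspace of codimension at most $d$, where $1\le d\le n_0/16$, and put $\alpha=32d/n_0$. For at least $3n_0/4$ indices $i$, there is a vector $r_i$ with*
$$e_i-r_i\in E,\qquad\|r_i\|_\infty\le\alpha,\qquad\|r_i\|^2\le\alpha.$$

*Proof.* For a set $S$ of $16d$ indices, let $Q^S$ be the orthogonal projector onto $E\cap\mathbb R^S$. For $i\in S$, call $(i,S)$ good if $Q^S_{ii}\ge1/2$. Since $\sum_{i\in S}(1-Q^S_{ii})\le d$, at most one eighth of all pairs $(i,S)$ are not good. By Markov's inequality, for at least $3n_0/4$ indices $i$, at least half of the sets containing $i$ are good.

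For a good pair, $r_{i,S}=e_i-Q^Se_i/Q^S_{ii}$ is supported on $S\setminus\{i\}$, and $\|r_{i,S}\|^2=1/Q^S_{ii}-1\le1$. Let $r_i$ be the average of $r_{i,S}$ over the good sets containing $i$. A fixed $j\ne i$ belongs to a fraction at most $\alpha$ of these sets. Thus $|(r_i)_j|\le\alpha$. The Cauchy-Schwarz inequality also gives $(r_i)_j^2\le\alpha\,\mathbb E(r_{i,S})_j^2$, and we sum over $j$. □

We can now prove the main lower bound.

**Theorem 3.4.** *Let $\rho\ge0$ and $1\le T\le10^{-5}M(m,n,\varepsilon)$. Every deterministic method using at most $T$ operations fails to find an $\varepsilon$-solution of some problem (1.1) with $AA^\top=I$.*

*Proof.* Put
$$d=2T+2,\qquad\Lambda=\frac n{128d},\qquad k=\max\{12,\lceil\varepsilon\Lambda\rceil\}.$$
The assumption on $T$ gives $\Lambda\ge150\max\{\sqrt n,(\varepsilon n^2)^{1/3}\}$. Considering separately the cases $k=12$ and $12<k\le2\varepsilon\Lambda$, we obtain
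$$k\le\Lambda/3,\qquad\Lambda/k\le1/\varepsilon,\qquad\Lambda^2\ge224\,n\sqrt k. \tag{3.6}$$

*The invariant.* Take $\kappa=n$ and $\bar x=(1+4\varepsilon)e$. The oracle keeps vectors $p,q$, initially both equal to $e$, and sets $h=\bar x-p$ and $g=e-\varepsilon q$. It maintains $h\perp Z$, $g\perp X$ and
$$e^\top p=e^\top q=n,\qquad p_j\ge0,\qquad0\le q_j\le2/\varepsilon,\qquad\min\{p_j,q_j\}\le2. \tag{3.7}$$
Then $\bar x^\top g=(1+3\varepsilon-4\varepsilon^2)n$, so $(p,g)$ is a witness. Also $0\le p^\top q\le4n$, whence
$$0<h^\top g=(3\varepsilon-4\varepsilon^2)n+\varepsilon p^\top q\le7\varepsilon n. \tag{3.8}$$

Let $\Psi(p)=\sum_j\big(\sqrt{1+(p_j-1)^2}-1\big)$. We shall also ensure that each query increases $\Psi(p)+\Psi(q)$ by at most $6\Lambda$. Before each query, this sum is then at most $6\Lambda T\le n/20$. An entry outside $[1/2,3/2]$ contributes more than $1/10$ to it. Therefore the set
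$$\mathcal A=\{j:\ p_j,q_j\in[1/2,3/2]\}$$
has at least $n/2$ elements. Only these coordinates will be changed.

*The candidates.* Let $E$ consist of the vectors supported on $\mathcal A$ and orthogonal to $Z$, $e$ and $\nabla\Psi(p)$. Define $E'$ in the same way with $X$, $e$ and $\nabla\Psi(q)$. By (3.3), both have codimension at most $d$ in $\mathbb R^{\mathcal A}$.

Lemma 3.3 applies with $\alpha\le1/(2\Lambda)$. It gives at least $n/4$ indices $i$ for which both $e_i-r_i\in E$ and $e_i-r_i'\in E'$ are available. Choose two disjoint sets $I_1,I_2$ of $k$ such indices. For $i\in I_1$ and $J\subset I_2$, consider
$$p^i=p+\Lambda(e_i-r_i),\qquad q^J=q+\frac\Lambda k\sum_{j\in J}(e_j-r_j'). \tag{3.9}$$

Each increment in (3.9) has the form $\omega-r$, where
$$\omega\ge0,\qquad\|\omega\|_1\le\Lambda,\qquad\|r\|_\infty\le1/2,\qquad\|r\|^2\le\Lambda/2.$$
The vectors $\omega$ for $p$ and for $q$ have disjoint supports. On $\mathcal A$ we have $q^J_j\le2+\Lambda/k\le2/\varepsilon$. Hence every candidate $(p^i,q^J)$ satisfies (3.7) and the two orthogonality conditions.

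Next, $\|\nabla\Psi\|_\infty\le1$, $\nabla^2\Psi\preceq I$ and $\omega-r\perp\nabla\Psi(p)$. Thus
$$\Psi(p^i)\le\Psi(p-r)+\Lambda\le\Psi(p)-\nabla\Psi(p)^\top\omega+\tfrac12\|r\|^2+\Lambda\le\Psi(p)+3\Lambda.$$
The same estimate holds for $q^J$. So every candidate preserves the invariant, and it remains to find one satisfying (3.5).

*A width estimate.* Put $a_i=\mathcal L(e_i-r_i)$ and $b_j=\mathcal L'(e_j-r_j')$. For $l=1,2$, define
$$\delta_l=\min_{\dim G\le3}\ \max_{i\in I_l}\operatorname{dist}(a_i,G),$$
where $G$ ranges over linear subspaces. Interchanging $I_1$ and $I_2$ if necessary, assume $\delta_1\ge\delta_2$. We claim that $\delta_2>0$ and that
$$\max_{J\subset I_2}\operatorname{dist}\Big(\sum_{j\in J}b_j,\ G\Big)\ge\frac{\sqrt k}{8\delta_2}\qquad\text{whenever }\dim G\le3. \tag{3.10}$$

By (3.4) and Lemma 3.3, each entry of $(a_i^\top b_j)_{i,j\in I_2}$ differs from that of the identity by at most $3\alpha$. Since $3k\alpha\le1/2$, all singular values of this matrix are at least $1/2$.

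Let $G_0$ attain $\delta_2$, and let $Q$ be the orthogonal projector onto $(G+G_0)^\perp$. The matrix $C=(a_i^\top Qb_j)_{i,j\in I_2}$ differs from the preceding one by a matrix of rank at most $6$. So it has at least $k-6\ge k/2$ singular values that are at least $1/2$. The nuclear norm of a product is at most the product of the Frobenius norms, and $\|Qa_i\|\le\delta_2$ for $i\in I_2$. Therefore
$$\frac k4\le\|C\|_*\le\sqrt k\,\delta_2\Big(\sum_{j\in I_2}\|Qb_j\|^2\Big)^{1/2}.$$
For a uniformly random subset $J\subset I_2$, we have $\mathbb E\|\sum_{j\in J}Qb_j\|^2\ge\frac14\sum_{j\in I_2}\|Qb_j\|^2$. This proves the claim.

*The reply.* For the candidates (3.9), the vectors of Lemma 3.2 are
$$a^i=\mathcal Lh-\Lambda a_i,\qquad b^J=\mathcal L'g-\frac{\varepsilon\Lambda}k\sum_{j\in J}b_j.$$
Let $\dim G\le2$. Adding $\mathcal Lh$ or $\mathcal L'g$ to $G$, we deduce from the definition of $\delta_1$ and from (3.10) that
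$$\max_{i\in I_1}\operatorname{dist}(a^i,G)\ge\Lambda\delta_1,\qquad\max_{J\subset I_2}\operatorname{dist}(b^J,G)\ge\frac{\varepsilon\Lambda}{8\sqrt k\,\delta_2}. \tag{3.11}$$

Choose $(i,J)$ to maximize the area of the parallelogram spanned by the projections of $a^i$ and $b^J$ onto $\bar v^\perp$. This area is positive by (3.11). By maximality, $a^i$ is a farthest candidate from $\operatorname{span}\{\bar v,b^J\}$, and $b^J$ is a farthest candidate from $\operatorname{span}\{\bar v,a^i\}$. By (3.11) and (3.6), the product of these two distances is at least
$$\frac{\varepsilon\Lambda^2}{8\sqrt k}\ge28\varepsilon n.$$
In view of (3.8), Lemma 3.2 provides a reply that preserves the new witness. The oracle survives, and Lemma 3.1 completes the proof. □

If all queries have $R=I$, the oracle can survive longer.

**Theorem 3.5.** *Let $\rho\ge0$ and $1\le T\le\frac1{200}\min\{m,(n/\varepsilon^2)^{1/3}\}$. Every deterministic inverse-free method using at most $T$ operations fails to find an $\varepsilon$-solution of some problem (1.1) with $AA^\top=I$.*

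*Proof.* Put $\kappa=16(T+1)\le n/2$. Split the coordinates into blocks $B_1,B_2$ of sizes $\kappa$ and $n-\kappa$. Let $\mathbf 1$ be the indicator vector of $B_1$, and set
$$\bar x=(1+4\varepsilon)\mathbf 1,\qquad p=\mathbf 1+u^1,\qquad g=\mathbf 1+u^2.$$
Here $u^l$ is supported on $B_l$ and is initially zero. We maintain $\|u^l\|_\infty\le1$, $\mathbf 1^\top u^1=0$, $\bar x-p\perp Z$ and $g\perp X$. Then $(p,g)$ is a witness, and $(\bar x-p)^\top g=4\varepsilon\kappa$.

Given a query $(I,v)$, we add to $u^l$ a vector $\Delta^l$ supported on $\{j\in B_l:|u^l_j|\le1/2\}$ such that
$$\Delta^l\perp X,\ Z,\ v,\ \mathbf 1,\ u^l,\qquad\|\Delta^l\|_\infty\le\frac12,\qquad\|\Delta^l\|^2=\frac{|B_l|}{8(T+1)}.$$

To see that it exists, note that the orthogonality of the earlier increments gives $\|u^l\|^2\le|B_l|/8$. So at least $|B_l|/2$ coordinates are available. By (3.3), there are at most $3(T+1)\le3|B_l|/16$ linear constraints. A vertex of the corresponding section of the cube thus has at least $5|B_l|/16$ entries equal to $\pm1/2$. Its squared norm is at least $5|B_l|/64$, and we scale it down.

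These increments preserve the witness conditions. Both lie in $\mathcal W$, and they are orthogonal to each other, to $v$, and to the old vectors $\bar x-p$ and $g$. For the new witness, the left side of (3.5) is therefore at least
$$\|\Delta^1\|\,\|\Delta^2\|\ge\sqrt{\frac n{8(T+1)}}\ge16\varepsilon\kappa,$$
where we used $10^6(T+1)^3\le n/\varepsilon^2$. Lemmas 3.2 and 3.1 finish the proof. □

## 4. Application to Compressive Sensing

We now compare the methods used for (1.1). In this section $m=\lfloor n/2\rfloor$, $AA^\top=I$, and $n$ is large.

Proximal maps that do not involve $A$, such as soft thresholding, are free in our model. For every proximal matrix $R\succ0$, the identity
$$(A^\top A+R)^{-1}=R^{-1}-R^{-1}A^\top(AR^{-1}A^\top+I)^{-1}AR^{-1}$$
shows that an unconstrained least-squares subproblem costs $O(1)$ operations. The same holds with $(A,-A)$ in place of $A$. Theorem 3.4 therefore covers deterministic splitting, reweighted least-squares, active-set and Newton-type methods whose weights are computed from the data and from earlier answers.

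The PPRSM of [16] is inverse-free. So is any method that only inverts $A^\top A+\beta I$, because
$$(A^\top A+\beta I)^{-1}=\frac1\beta\Big(I-\frac{A^\top A}{1+\beta}\Big).$$
Theorem 3.5 applies to these methods for every deterministic choice of penalties, relaxation factors and extrapolation steps. Table 1 compares the two classes.

| Accuracy $\varepsilon$ | Inverse-free methods | Methods with weighted solves |
|---|---|---|
| constant | $\Omega(n^{1/3})$ | $\tilde\Theta(n^{1/3})$ |
| $n^{-1/4}$ | $\Omega(n^{1/2})$ | $\tilde\Theta(n^{5/12})$ |
| $n^{-1/2}$ | $\Omega(n^{2/3})$ | $\tilde\Theta(n^{1/2})$ |
| $n^{-1}$ | $\Theta(n)$ | $\tilde\Theta(n^{1/2})$ |

Table 1: Worst-case number of operations of deterministic methods. The tilde hides powers of $\log n$.

Basis pursuit is the linear program
$$\min\{e^\top w\mid(A,-A)w=y,\ w\ge0\}, \tag{4.1}$$
whose weighted normal equations have the form $AWA^\top\lambda=b$. This gives the following statement about linear programming.

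**Corollary 4.1.** *Consider deterministic methods that access the constraint matrix only through products and weighted normal equations. In the worst case, finding a feasible point of (4.1) with relative error $n^{-1/2}$ requires $\Omega(\sqrt n)$ such operations, and $O(\sqrt n\log n)$ suffice.*

*Proof.* For $\varepsilon=n^{-1/2}$ we have $M(m,n,\varepsilon)=\sqrt n$. Apply Theorem 3.4 and the proof of Corollary 2.5. □

Thus no choice of barrier, neighborhood or step rule gives a deterministic method that needs $o(\sqrt n)$ iterations with $O(1)$ operations in each.

Finally, consider the subproblem that is linearized in [16, Section 3]:
$$\min_{w\ge0}\ \frac12\|(A,-A)w-y\|^2-\lambda^\top w+\frac\beta2\|w-\bar w\|^2. \tag{4.2}$$
Its solution is written there as the positive part of the unconstrained minimizer. That formula replaces a projection in the Hessian norm by the Euclidean projection and is not valid in general. The PPRSM itself does not use it. The next result shows that no formula with a bounded number of solves can replace it.

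**Corollary 4.2.** *A deterministic method that solves (4.2) exactly for all data and all $\beta>0$ needs $\Omega(\sqrt n)$ operations in the worst case.*

*Proof.* Consider (1.1) with $\rho=1$ and $y\ne0$, and let $x^*$ be a minimizer. Then
$$\|x^*\|\le f^*\le\|A^\top y\|_1\le\sqrt n\,\|y\|.$$
Let $w$ solve (4.2) with $\lambda=-e$, $\bar w=0$ and $\beta=1/(n\|y\|)$. Comparison with $(x^*_+;(-x^*)_+)$ gives
$$f(x(w))\le f^*+\frac\beta2\|x^*\|^2\le(1+n^{-1/2})f^*.$$
Now apply Theorem 3.4 with $\varepsilon=n^{-1/2}$. □

## 5. Conclusions

For basis pursuit, and for basis pursuit denoising with orthonormal rows, we determined the worst-case number of products and linear solves needed by deterministic methods when $m\le n/2$. It is $\min\{m,\sqrt n,(n/\varepsilon)^{1/3}\}$, up to a power of $\log(n/\varepsilon)$. For $m=\lfloor n/2\rfloor$ and $\varepsilon=1/n$, giving up weighted solves raises this number from about $\sqrt n$ to order $n$.

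These results count operations rather than running time, and they leave the exact logarithmic factors open. The restriction to deterministic methods matters when $m$ is much smaller than $n$, in view of [10, 12]. Whether randomization helps when $m$ is proportional to $n$ remains open.
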